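# A Short Proof of Strong Selection Consistency for Order-based Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Cai and Zhou (2024) showed that their empirical Bayes posterior for directed acyclic graphs (DAGs) concentrates on the true graph in high dimensions under a minimum-trace condition. We give a simpler proof. It compares each residual sum of squares with the conditional variance given the same regressors. The ratio is exactly chi-squared whether or not the regressors are the right ones, so a single union bound, in which no graph or ordering appears, supplies all the concentration required. The argument also removes a hypothesis of the original theorem, namely that the distribution has a sparse representation under every ordering. It extends to sub-Gaussian errors without the subgraph condition previously imposed in that case.

## 1 Introduction

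This note concerns Bayesian recovery of a DAG from observational data when the number of nodes $p$ may far exceed the sample size $n$. A procedure is called strongly consistent if the posterior mass of the true model tends to one in probability. Results of this kind are available when the ordering of the nodes is known (Cao et al., 2019; Lee et al., 2019) and when the target is a Markov equivalence class (Zhou and Chang, 2023). The DAG itself becomes identifiable under equal error variances (Peters and Bühlmann, 2014) and, more generally, when the true orderings are the only minimizers of the total error variance (Aragam et al., 2019). Chang et al. (2024) built an order-based posterior on this principle, and their main theorem establishes its strong consistency. Chang and Kim (2025) later applied that theorem to weakly increasing error variances.

The central task is to bound from below the residual sum of squares of every sparse DAG with a wrong ordering. Chang et al. (2024, Sections B.1 and B.3) rewrite the data as a separate structural equation model for each ordering. They then enlarge each selected parent set until it contains the parents in the rewritten model, so that the residual is a projection of that model's error vector. They count the error vectors arising from all orderings, take a union bound over error vectors and enlarged parent sets, and control the true model on a second event. Both the enlargement and the count require all $p!$ rewritten models to be sparse.

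We show that this construction can be omitted. For Gaussian data, the regression of a variable on *any* set of other variables is a correctly specified linear model. We can therefore pass to population quantities first, keeping the selected parent set as it is. Enlarging the set afterwards costs nothing, because conditioning on more variables can only reduce a variance. The proof then consists of one short lemma and two inequalities (Sections A.1 and A.2), and the sparsity of the rewritten models is no longer needed.

The ingredients are known. The chi-squared law is classical (Muirhead, 1982, Theorem 3.2.10). Uniform estimation of conditional variances over small conditioning sets underlies the analysis of top-down algorithms by Chen et al. (2019) and Gao et al. (2022), and the latter work treats each conditional variance directly, as we do. Daskalakis et al. (2025) give algorithmic guarantees that are free of the condition number. The population least-squares comparison goes back to Loh and Bühlmann (2014). The monotonicity step appears explicitly in Chaudhuri et al. (2025), who prove consistency of a related posterior for fixed $p$ and equal variances. The final summation over orderings is that of Chang et al. (2024). Our contribution is to arrange these steps so that they give the high-dimensional theorem directly and under fewer assumptions.

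## 2 Consistency of the order-based empirical Bayes model

### 2.1 Notation and terminology

Let $[p]=\{1,\dots,p\}$ and let $\mathbb S^p$ be the set of orderings of $[p]$. For $\sigma\in\mathbb S^p$, write $P_j^\sigma$ for the set of nodes placed before $j$. A DAG $G$ on $[p]$ has $|G|$ edges and parent sets $\mathrm{Pa}_j(G)$. It is consistent with $\sigma$ if $\mathrm{Pa}_j(G)\subseteq P_j^\sigma$ for all $j$. The DAGs consistent with $\sigma$ whose in-degrees are at most $d$ form the set $\mathcal G_p^\sigma(d)$; our $d$ is the $d_{\rm in}$ of Chang et al. (2024). We take $p\ge2$ and $d\ge1$, since otherwise the empty DAG is the only candidate.

The rows of the $n\times p$ data matrix $X$ are independent copies of a centered random vector $\mathsf X$. We write $X_j$ for a column of $X$ and $X_S$ for the columns indexed by $S$. For $j\notin S$, define
$$
\mathrm{RSS}_j(S)=\min_b\|X_j-X_Sb\|^2,\qquad v_j(S)=\min_b\mathbb E(\mathsf X_j-b^{\rm T}\mathsf X_S)^2 .
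$$
By definition, $v_j(S)$ is nonincreasing in $S$. Finally, let $R(G)=\sum_j\mathrm{RSS}_j(\mathrm{Pa}_j(G))$.

### 2.2 Model specification

The model of Chang et al. (2024) has a constant likelihood exponent $\alpha\in(0,1)$ and hyperparameters $c_0,\kappa\ge0$ and $\gamma>0$. It gives a DAG the score
$$
\phi(G)=-\lambda|G|-m\log R(G),\qquad \lambda=c_0\log p+\tfrac12\log(1+\alpha/\gamma),\qquad m=\frac{\alpha np+\kappa}{2}.
$$
Each ordering $\sigma$ is represented by a maximizer $\hat G_\sigma$ of $\phi$ over $\mathcal G^\sigma_p(d)$. The posterior probabilities of orderings and DAGs are
$$
\pi_n(\sigma)=\frac{e^{\phi(\hat G_\sigma)}}{\sum_{\tau\in\mathbb S^p}e^{\phi(\hat G_\tau)}},\qquad \pi_n(G)=\sum_{\sigma:\,\hat G_\sigma=G}\pi_n(\sigma). \tag{1}
$$

### 2.3 Strong model selection consistency

Under the true distribution $\mathbb P^*$,
$$
\mathsf X_j=\sum_{i\in\mathrm{Pa}_j(G^*)}B^*_{ij}\mathsf X_i+\mathsf e_j,\qquad \mathsf e_j\sim N(0,\omega_j^*)\ \text{independently}, \tag{2}
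$$
where $\omega_j^*>0$ and the nonzero entries of $B^*$ correspond to the edges of $G^*$. The true parameters, $p$ and $d$ may all depend on $n$. Let $\Sigma^*$ be the covariance matrix of $\mathsf X$, let $\Omega^*=\mathrm{diag}(\omega_1^*,\dots,\omega_p^*)$, and let $[\sigma^*]$ be the set of orderings consistent with $G^*$, with $\sigma^*$ any one of them.

For each ordering $\sigma$, let $\Omega^*_\sigma$ be the diagonal factor in the modified Cholesky decomposition $\Sigma^*=(I-B_\sigma^{\rm T})^{-1}\Omega^*_\sigma(I-B_\sigma)^{-1}$, where column $j$ of $B_\sigma$ is supported on $P_j^\sigma$. We have the standard identities
$$
\operatorname{tr}\Omega^*_\sigma=\sum_jv_j(P_j^\sigma),\qquad \operatorname{tr}\Omega^*=\sum_jv_j(\mathrm{Pa}_j(G^*)). \tag{3}
$$
Indeed, the coordinates of $(I-B_\sigma^{\rm T})\mathsf X$ are uncorrelated, and those indexed by $P_j^\sigma$ span the same space as $\mathsf X_{P_j^\sigma}$. Hence coordinate $j$ is the residual of $\mathsf X_j$ on $\mathsf X_{P_j^\sigma}$. Likewise, $\mathsf e_j$ is the residual of $\mathsf X_j$ on its true parents.

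The two assumptions are those of Chang et al. (2024).

**Assumption A** (Minimum-trace condition). For a constant $\eta\in(0,\infty)$, every $\tau\notin[\sigma^*]$ satisfies $\operatorname{tr}\Omega^*_\tau>(1+\eta^{-1})\operatorname{tr}\Omega^*$.

**Assumption B** (Correct selection under true orderings). With probability tending to one, $\hat G_\sigma=G^*$ for all $\sigma\in[\sigma^*]$.

**Theorem 1** (Strong selection consistency). *Let Assumptions A and B hold, and let $d\log p=o(n)$. Let $c_0$ and $\gamma$ be fixed or, more generally, depend on $n$ in such a way that*
$$
\lambda|G^*|=o(np). \tag{4}
$$
*Then $\pi_n(G^*)\to1$ in $\mathbb P^*$-probability.*

*Proof.* See Sections A.1 and A.2. ∎

**Remark 1.** Theorem 1 of Chang et al. (2024) assumes in addition that $d^*\le d$, where $d^*$ is the largest number of nonzero entries in a column of any $B_\sigma$. This is a real restriction. Section B.1 gives a model covered by our theorem in which $d=1$, $d^*=p-1$ and $p$ may be nearly exponential in $n$. Condition (4) is implicit in the original proof and is discussed in Section 2.4.

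**Remark 2.** Theorem 1 remains true if $\hat G_\sigma$ is any estimator with values in $\mathcal G_p^\sigma(d)$, such as the output of a stepwise search. We use maximality only to obtain $\phi(\hat G_{\sigma^*})\ge\phi(G^*)$, and this also holds on the event in Assumption B.

**Remark 3.** Theorem 1 also holds for centered non-Gaussian errors in (2), provided that
$$
\|u^{\rm T}\mathsf X\|_{\psi_2}\le K(u^{\rm T}\Sigma^*u)^{1/2}\ \text{ for all }u\in\mathbb R^p,\qquad K^4d\log p=o(n), \tag{5}
$$
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm; see Section A.3. The corresponding extension in Chang et al. (2024, Section B.4) assumes a bounded sub-Gaussian parameter and $\overline\nu^4d\log p=o(\underline\nu^6n)$, where $[\underline\nu,\overline\nu]$ contains the spectrum of $\Sigma^*$. These conditions imply (5) with $K=O(\underline\nu^{-1/2})$. That extension further requires $\hat G_\tau$ to be a subgraph of the graph of $B_\tau$ for every wrong ordering $\tau$, which we do not need.

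The same proof shows that Assumption B is unnecessary for learning the ordering.

**Corollary 1.** *In Theorem 1, replace Assumption B by the weaker requirement that $G^*$ has in-degrees at most $d$. Then $\pi_n([\sigma^*])\to1$ in $\mathbb P^*$-probability.*

*Proof.* See Section A.2. ∎

### 2.4 Hyperparameters that grow with the sample size

This subsection concerns the scope of the theorem and is not used in its proof. The statement in Chang et al. (2024) does not mention the hyperparameters, but its proof treats the penalty factor $e^{\lambda|G^*|}$ as negligible on the scale $e^{np}$, which is condition (4). For fixed hyperparameters this is automatic. For arbitrarily growing $c_0$ the conclusion can fail, as Section B.2 shows, so some such condition must be understood.

Those authors do allow $c_0$ to grow in their Proposition 1, which verifies Assumption B as $p\to\infty$ under conditions (C1)–(C3). The next result uses only consequences of those conditions and shows that Theorem 1 covers this regime too.

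**Proposition 1.** *Let Assumption A hold, let the spectrum of $\Sigma^*$ lie in $[\underline\nu,\overline\nu]\subset(0,\infty)$, and put $r=\overline\nu/\underline\nu$. Suppose that $c_0\ge1$, that $\alpha/\gamma\le p^2-1$, and that $(B^*_{ij})^2\ge16c_0r^2\log p/(\alpha n)$ on every edge of $G^*$. Then $\lambda|G^*|\le\alpha\eta n/8$. In particular, (4) holds if $p\to\infty$.*

*Proof.* See Section A.4. ∎

# Supplementary material

## A Proofs

### A.1 A high-probability event

Define
$$
\Delta=\max_{j\notin S,\ |S|\le d}\left|\frac{\mathrm{RSS}_j(S)}{n\,v_j(S)}-1\right|.
$$

**Lemma 1.** *If $2d/n\le\epsilon\le1$, then $\mathbb P^*(\Delta>\epsilon)\le2p^{d+1}e^{-n\epsilon^2/32}$. In particular, $\Delta\to0$ in probability when $d\log p=o(n)$.*

*Proof.* Fix $j$ and $S$. By joint normality, $X_j=X_Sb+v_j(S)^{1/2}z$ for some vector $b$, where $z\sim N(0,I_n)$ is independent of $X_S$. Thus $Y=\mathrm{RSS}_j(S)/v_j(S)$ is the squared distance from $z$ to the column space of $X_S$. Conditioning on $X_S$ gives $Y\sim\chi^2_k$ with $k=n-|S|$.

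For $|t|\le1/4$, we have $\mathbb Ee^{t(Y-k)}=\{e^{-t}(1-2t)^{-1/2}\}^k\le e^{2nt^2}$. Since $n-k\le n\epsilon/2$, Chernoff's bound with $t=\pm\epsilon/8$ yields
$$
\mathbb P^*(|Y-n|>n\epsilon)\le\mathbb P^*(|Y-k|>n\epsilon/2)\le2e^{-n\epsilon^2/32}.
$$
Take a union bound over the at most $p^{d+1}$ pairs $(j,S)$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Assumption B forces $G^*\in\mathcal G_p^{\sigma^*}(d)$ for large $n$, and Corollary 1 assumes this directly. Hence $\phi(\hat G_{\sigma^*})\ge\phi(G^*)$. Moreover, if $c_0$ and $\gamma$ are fixed, then $\lambda|G^*|=O(pd\log p)$, so (4) holds in that case as well.

Put $\epsilon=1/(4\eta+3)$ and work on the event $\{\Delta\le\epsilon\}$, whose probability tends to one by Lemma 1. Let $\tau\notin[\sigma^*]$. Since $\mathrm{Pa}_j(\hat G_\tau)\subseteq P_j^\tau$, the monotonicity of $v_j$, the identities (3) and Assumption A give
$$
\frac{R(\hat G_\tau)}{R(G^*)}
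\ \ge\ \frac{1-\epsilon}{1+\epsilon}\cdot\frac{\sum_jv_j(\mathrm{Pa}_j(\hat G_\tau))}{\sum_jv_j(\mathrm{Pa}_j(G^*))}
\ \ge\ \frac{2\eta+1}{2\eta+2}\cdot\frac{\operatorname{tr}\Omega^*_\tau}{\operatorname{tr}\Omega^*}
\ \ge\ 1+\frac1{2\eta}.
$$
The denominator in (1) is at least $e^{\phi(G^*)}$, and there are at most $p^p$ orderings. Therefore
$$
1-\pi_n([\sigma^*])\ \le\sum_{\tau\notin[\sigma^*]}e^{\phi(\hat G_\tau)-\phi(G^*)}
\ \le\ \exp\Big\{p\log p+\lambda|G^*|-\frac{\alpha np}{2}\log\Big(1+\frac1{2\eta}\Big)\Big\}.
$$
The first two terms in the exponent are $o(np)$, so the bound tends to zero. This proves Corollary 1. On the event in Assumption B we have $\pi_n(G^*)\ge\pi_n([\sigma^*])$, which proves Theorem 1. ∎

### A.3 Proof for sub-Gaussian errors

Section A.2 uses normality only through $\Delta\to0$, so it suffices to derive this convergence from (5). We use Theorem 4.6.1 of Vershynin (2018), which states the following. Let $A$ be an $n\times k$ matrix with independent, centered, isotropic rows of sub-Gaussian norm at most $K$. For every $t\ge0$, with probability at least $1-2e^{-t^2}$, all singular values of $A$ lie within $CK^2(\sqrt k+t)$ of $\sqrt n$, where $C$ is an absolute constant.

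Fix $\delta\in(0,1)$. For each pair $(j,S)$ in the definition of $\Delta$, set $J=S\cup\{j\}$ and apply this result to $A=X_J(\Sigma^*_{JJ})^{-1/2}$ with $t=\delta\sqrt n/(2CK^2)$. By (5), we have $CK^2\sqrt{d+1}\le\delta\sqrt n/2$ for large $n$, and $2p^{d+1}e^{-t^2}\to0$. So, with probability tending to one,
$$
(1-\delta)^2\,u^{\rm T}\Sigma^*_{JJ}u\ \le\ n^{-1}\|X_Ju\|^2\ \le\ (1+\delta)^2\,u^{\rm T}\Sigma^*_{JJ}u
$$
for all these $J$ and all $u\in\mathbb R^J$. Minimizing over $u$ with $u_j=1$ gives $\Delta\le3\delta$. ∎

### A.4 Proof of Proposition 1

We may assume that $G^*$ has an edge, so that a wrong ordering exists. Adjacent transpositions connect $\mathbb S^p$, so some $\tau\notin[\sigma^*]$ is one adjacent transposition away from an ordering in $[\sigma^*]$. Only one node loses a predecessor in this move, and every $v_j(S)$ lies in $[\underline\nu,\overline\nu]$. By (3),
$$
\operatorname{tr}\Omega^*_\tau\le\operatorname{tr}\Omega^*+\overline\nu,\qquad \operatorname{tr}\Omega^*\ge p\underline\nu .
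$$
Assumption A then gives $p/r<\eta$.

Each column $B_j^*$ satisfies $\underline\nu\|B_j^*\|^2\le(B_j^*)^{\rm T}\Sigma^*B_j^*=\Sigma^*_{jj}-\omega_j^*\le\overline\nu$. Summing over $j$ and using the lower bound on the edge weights, we obtain
$$
|G^*|\,\frac{16c_0r^2\log p}{\alpha n}\le pr .
$$
Since $\lambda\le(c_0+1)\log p\le2c_0\log p$, it follows that $\lambda|G^*|\le\alpha np/(8r)\le\alpha\eta n/8$. ∎

## B Examples

### B.1 A model that is dense under some orderings

Let $\mathsf X_1=\mathsf e_1$ and $\mathsf X_j=\sqrt{2p}\,\mathsf X_1+\mathsf e_j$ for $j\ge2$, with unit error variances. Take $d=1$, fixed hyperparameters and $\log p=o(n)$. The regression of $\mathsf X_1$ on the other variables has no zero coefficient, so $d^*=p-1$. Every wrong ordering starts with a node of variance $2p+1$, so Assumption A holds with $\eta=1$.

To verify Assumption B, work on $\{\Delta\le1/7\}$ and take $\sigma\in[\sigma^*]$, $G\in\mathcal G_p^\sigma(1)$ and $j\ge2$.

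- If $j$ has a parent $k\ne1$, then $v_j(\{k\})=1+2p/(2p+1)\ge9/5$, whereas $v_j(\{1\})=1$. Replacing $k$ by $1$ therefore increases the score.
- If $j$ has no parent, adding $1\to j$ lowers $R(G)$ by at least $np$, while $R(G)\le3np^2$. The score increases by at least $m/(3p)-\lambda$, which is positive for large $n$.

Hence $\hat G_\sigma=G^*$, and Theorem 1 applies. The original theorem would require $p\log p=o(n)$ for this model.

### B.2 Inconsistency under an unrestricted edge penalty

We adapt the familiar triangle with cancelling paths; see, for example, Chang and Taskin (2026, Remark 2). Let $p=n$ and $d=2$, and let
$$
\mathsf X_1=\mathsf e_1,\qquad \mathsf X_2=\mathsf X_1+\mathsf e_2,\qquad \mathsf X_3=\tfrac12(\mathsf X_2-\mathsf X_1)+\mathsf e_3
$$
with unit error variances. The remaining nodes are isolated and have variance $p^{-2}$, so they contribute $o(1)$ to every trace. The first three nodes contribute as follows.

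| Relative order | 123 | 132 or 312 | 213 | 231 | 321 |
|---|---|---|---|---|---|
| Contribution | $3$ | $61/20$ | $7/2$ | $257/72$ | $629/180$ |

Thus Assumption A holds with $\eta=61$ for large $n$.

Choose $c_0$ so that $\lambda=m/40$, and write $V(G)=\sum_jv_j(\mathrm{Pa}_j(G))$. By Lemma 1, uniformly over DAGs with in-degrees at most two,
$$
-\phi(G)/m=\log n+|G|/40+\log V(G)+o_{\mathbb P^*}(1).
$$
An edge incident to one of the isolated nodes leaves $V$ unchanged and costs $1/40$. Under a true ordering we therefore need only compare subgraphs of $G^*$. We have $v_2(\emptyset)=2$, $v_3(\{2\})=9/8$ and $v_3(\{1\})=v_3(\emptyset)=5/4$, so deleting $k\in\{1,2,3\}$ edges raises $V$ by at least $k/8$. Since $\log(1+k/24)\ge k/27>k/40$, Assumption B holds.

However, the DAG $G'$ with edges $1\to2\leftarrow3$ has one edge fewer than $G^*$, and $V(G')/V(G^*)\to61/60$. Because $1/40-\log(61/60)>1/120$, we have $\phi(G')-\phi(G^*)\ge m/120$ with probability tending to one. On that event, (1) gives $\pi_n(G^*)\le p!\,e^{-m/120}\to0$. Hence condition (4) cannot simply be deleted.
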